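# Sharp truncation levels for dependent probit stick-breaking processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Probit stick-breaking mixtures are usually fitted after truncation at $L$ components. The available total variation bounds ask for $L$ of order $\log n$, whatever the dependence among the weights. We find the number of components needed in two classes of models. The first has stationary latent Gaussian processes, with continuous paths and correlation vanishing at infinity, and an optional common effect. For every sampling design we give a formula for the level, exact to first order in the worst case over kernels. The second is a class of nonstationary fields observed on a grid, which includes the random walk. For the random walk the level is $\log_2\log n+2\log_2\log\log n$, up to a bounded term. This level is sufficient for every kernel, and necessary under a separation condition satisfied by the usual normal and Poisson mixtures.

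*Keywords:* Nonparametric Bayes; Stick-breaking Prior; Truncation Error; Number of Clusters; Spatial Data; Time Series

## 1. Introduction

Stick-breaking priors (Sethuraman, 1994; Ishwaran & James, 2001) are a standard tool for Bayesian mixture modelling, and their dependent versions allow a mixing distribution to change over time, space or covariates (MacEachern, 1999; Griffin & Steel, 2006; Chung & Dunson, 2009). In the probit stick-breaking process (PSBP) of Rodriguez & Dunson (2011), the stick-breaking ratios are $\Phi(\alpha_l)$, with $\alpha_l$ Gaussian. Computation is commonly based on the first $L$ components. For a single distribution with $\alpha_l\sim\mathsf N(\mu,\sigma^2)$, their Theorem 1 bounds the distance between the truncated and exact laws of $n$ observations by

$$4\{1-(1-q^{L-1})^n\},\qquad q=\Phi\big(-\mu/\sqrt{1+\sigma^2}\big).\tag{1}$$

This is small once $L$ is well past $\log n/\kappa$, where $\kappa=-\log q$.

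Several authors have studied errors of this kind. Campbell et al. (2019) give bounds for normalized completely random measures, and Nguyen et al. (2024) compare finite approximations under worst-case likelihoods. Ascolani (2026) studies Dirichlet process mixtures fitted to data from a finite mixture. He shows that order $\log n$ components reproduce the posterior clustering, and are needed when the concentration parameter is large. For dependent weights, the closest result we know is the bound $4\sum_i q_i^{L-1}$ of Rigon & Durante (2021, Theorem 1), where $1-q_i$ is the mean stick-breaking ratio at observation $i$. It is stated for the logit link, but the argument applies equally to the probit link.

Both (1) and the bound of Rigon & Durante depend on the latent process only through its one-dimensional marginals. They therefore cannot reflect the covariance or the placement of the observations. They are also only upper bounds.

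This paper obtains matching upper and lower bounds for dependent PSBPs. For stationary latent processes, Theorem 1 gives the first-order truncation level under every design, in the worst case over kernels. For random walks and related fields on a grid, Theorem 2 reduces the level from order $\log n$ to order $\log\log n$ and locates it to within a bounded number of components. Its lower bound holds for each fixed kernel that separates the atoms in a mild sense.

Section 2 introduces the truncation error and a general bound that implies (1). Section 3 contains the two theorems, Section 4 applies them to the models of Rodriguez & Dunson (2011), and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Truncation of stick-breaking priors

Let $\alpha_1,\alpha_2,\ldots$ be independent copies of a Gaussian process $\alpha$ on a set $S$. Let the atoms $\theta_1,\theta_2,\ldots$ be independent draws from $G_0$, independent of these processes. The dependent PSBP is

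$$G_s=\sum_{l\ge1}\Phi(\alpha_l(s))\prod_{r<l}\{1-\Phi(\alpha_r(s))\}\,\delta_{\theta_l}.$$

Its truncation at $L$ replaces $\Phi(\alpha_L(s))$ by one. At locations $s_1,\ldots,s_n$, which may repeat, we draw $\phi_i\sim G_{s_i}$ and $y_i\sim k(\cdot|\phi_i)$ independently. Write $P^\infty$ and $P^L$ for the marginal laws of $(y_1,\ldots,y_n)$ in the two models, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

We use the usual data augmentation (Albert & Chib, 2001). With independent standard normal $e_{il}$, put

$$z_{il}=\alpha_l(s_i)+e_{il},\qquad \xi_i=\min\{l:z_{il}>0\}.$$

The component label of observation $i$ is $\xi_i$ in the infinite model and $\min(\xi_i,L)$ in the truncated one. We say that $i$ *survives* $l$ rounds if $\xi_i>l$. Let $M=\max_i\xi_i$, which is a cover time by independent random sets in the sense of Aldous (1991). Let $K$ be the number of distinct $\xi_i$, that is, the number of clusters. Finally, let $\Delta_L$ be the total variation distance between the laws of the partitions of $\{1,\ldots,n\}$ induced by the two sets of labels.

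**LEMMA 1.** *For every $L\ge1$ the following hold.*

(a) *$\|P^L-P^\infty\|\le\Delta_L$ for every kernel and every $G_0$. If $G_0$ is non-atomic on $\mathbb R$ and $k(\cdot|\phi)=\mathsf N(\phi,\tau^2)$, then $\|P^L-P^\infty\|\to\Delta_L$ as $\tau\to0$.*

(b) *$\Pr(K>L)\le\Delta_L\le\Pr(M>L)$.*

(c) *For any division of $\{1,\ldots,n\}$ into blocks $I$,*

$$\Pr(M>L)\le\sum_I\ \min_{0\le\lambda\le1}|I|^\lambda\Big[\mathsf E\Big\{\Phi\big(-\min_{i\in I}\alpha(s_i)\big)^\lambda\Big\}\Big]^L.$$

The proof, which starts from the coupling of Ishwaran & James (2001), is in Appendix A. By (a), $\Delta_L$ is the smallest bound that is valid, as (1) is, for all kernels.

Singleton blocks in (c) give $\sum_iq_i^L$. For a single distribution, one block and $\lambda\in\{0,1\}$ give $\min(1,nq^L)\le1.59\{1-(1-q^L)^n\}$. Hence (c) implies (1), even when the norm in (1) is read as the $L^1$ distance, which is twice ours.

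As in Ishwaran & James (2002), bounds on the prior carry over to the posterior on average.

**COROLLARY 1.** *Let $\pi^L$ and $\pi^\infty$ be the two posteriors of $(\phi_1,\ldots,\phi_n)$. Then $\int\|\pi^L(\cdot|y)-\pi^\infty(\cdot|y)\|\,P^\infty(\mathrm dy)\le2\Delta_L$.*

## 3. Truncation levels for dependent probit stick-breaking processes

### 3.1. Stationary latent Gaussian processes

Suppose that

$$\alpha(s)=\mu+\sigma_0g+\sigma X(s),\qquad\sigma_0\ge0,\quad\sigma>0.\tag{2}$$

Here $g$ is standard normal, and $X$ is an independent centered stationary Gaussian process with unit variance whose correlation function tends to zero at infinity. Either $S=\mathbb Z^d$, or $S=\mathbb R^d$ and $X$ has continuous paths. No rate of decay of the correlation is assumed. Define

$$Y=-\log\Phi(-\alpha(0)),\qquad\nu=\mathsf EY,\qquad\psi(\lambda)=-\mathsf E\log\mathsf E(e^{-\lambda Y}|g),$$

and, for $a,b\ge0$,

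$$F(a,b)=\inf_{0<\lambda\le1}\frac{a+\lambda b}{\psi(\lambda)}.$$

Tile $\mathbb R^d$ by the half-open unit lattice cubes, and let $J_n(m)$ be the number of cubes containing at least $m$ observations. Put

$$L_n^*=\max\big\{F(\log J_n(m),\log m):m\in\mathbb N,\ J_n(m)\ge1\big\}.$$

**THEOREM 1 (STATIONARY PROCESSES).** *Let $\alpha$ be a fixed process satisfying (2). For every sequence of designs and every $\varepsilon\in(0,1)$, the following hold as $n\to\infty$.*

(a) *If $L\ge(1+\varepsilon)L_n^*$, then $\Pr(M>L)\to0$. Hence $\Delta_L\to0$, and $\|P^L-P^\infty\|\to0$ for every kernel.*

(b) *If $L\le(1-\varepsilon)L_n^*$, then $\Pr(K>L)\to1$. Hence $\Delta_L\to1$.*

The proof is in Appendix B. The theorem also shows that $K/L_n^*\to1$ in probability. Any prior with $L$ atoms shared by all locations produces at most $L$ clusters, so (b) applies to every such approximation and not only to truncation.

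### 3.2. Latent random walks and related fields

Now take one observation at each site of $\{1,\ldots,N\}^d$, so that $n=N^d$, and let $|\cdot|$ be the maximum norm. Let $\alpha$ be a Gaussian field on $\mathbb N^d$ with means $\mu_t$, standard deviations $\sigma_t$ and correlations $\rho_{st}$. Assume that there are $H\in(0,1]$, $\beta>0$ and $C_0<\infty$ such that, whenever $|s|\le|t|$,

$$|\mu_t|\le C_0,\qquad\sigma_t\ge|t|^\beta/C_0,\tag{3}$$

$$C_0^{-1}\Big(\frac{|s-t|}{|t|}\Big)^{2H}\le1-\rho_{st}\le C_0\Big(\frac{|s-t|}{|t|}\Big)^{2H},\tag{4}$$

$$\rho_{st}\le C_0(|s|/|t|)^\beta.\tag{5}$$

These conditions hold for the random walk ($H=1/2$), the integrated random walk ($H=1$), and the fractional Brownian field with Hurst index $H<1$; see Appendix D.

For the lower bound, different atoms must produce different observations. We ask for a set $B$ such that $T_l=k(B|\theta_l)$ satisfies

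$$\Pr(|T_1-T_2|\le\varepsilon)\le C_1/\log(1/\varepsilon),\qquad0<\varepsilon<1.\tag{6}$$

This holds for multivariate normal kernels with a normal-inverse Wishart centering measure, and for Poisson kernels with an exponential one (Appendix D).

**THEOREM 2 (NONSTATIONARY FIELDS).** *Assume (3)–(5), let $n\ge2$ and $L\ge1$, and put*

$$x=L^{d/H}\,2^{-L}\log n.$$

*There are positive constants $c$ and $C$, depending only on $d$ and the constants in the assumptions, such that the following hold.*

(a) *For every kernel and every $G_0$,*
$$\|P^L-P^\infty\|\le\Pr(M>L)\le C(x+e^{-cL}).$$

(b) *If (6) holds, then*
$$\|P^L-P^\infty\|\ge1-C/x-C/\sqrt{\log n}.$$
*The same lower bound holds for $\Pr(K>L)$ without (6).*

The proof is in Appendix C. Since $x$ roughly halves with each added component, the transition takes place over a bounded number of components.

**COROLLARY 2.** *Assume (3)–(5) and put*

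$$L_n^\circ=\log_2\log n+\frac dH\log_2\log\log n.$$

*Then $K-L_n^\circ$ is bounded in probability. If $L-L_n^\circ\to\infty$, then $\|P^L-P^\infty\|\to0$ for every kernel. If $L-L_n^\circ\to-\infty$ and (6) holds, then $\|P^L-P^\infty\|\to1$.*

*These conclusions remain true when the law of the $\alpha_l$ depends on a common hyperparameter with a fixed proper prior, provided that (3)–(5) hold with the same $H$ for almost every value of it.*

The reason for the double logarithm is as follows. At late times the stick-breaking ratios are close to zero or one, so the label at $t$ is the first $l$ with $\alpha_l(t)>0$. The signs of $L$ such processes stay roughly fixed over a relative distance $L^{-1/H}$. The grid therefore offers about $L^{d/H}\log n$ separate chances, each of probability $2^{-L}$, for all $L$ signs to be negative. Discretizing at the correlation scale is a classical device for Gaussian extremes (Pickands, 1969), and Eldan (2014) studies high-dimensional random walks at geometrically spaced times.

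## 4. Illustrations

### 4.1. Spatial and random effect models

If all locations lie in a fixed bounded set, then $J_n(m)$ is bounded and $L_n^*\sim\log n/\nu$. This includes a single distribution, the setting of (1). In that special case the value $\log n/\nu$ already follows from the limit theorems of Gnedin et al. (2009) for the Bernoulli sieve. We have $\nu>\kappa$, and for $\mu=\sigma_0=0$ the ratio $\nu/\kappa$ is unbounded as $\sigma$ grows.

Next, spread the observations equally over $n^a$ unit cubes, so that $L_n^*\sim F(a,1-a)\log n$. Take $\sigma_0=0$, which gives $\psi(1)=\kappa$. By concavity of $\psi$, the classical constant $1/\kappa$ is correct if and only if

$$a\ge a_c=1-\psi'(1)/\psi(1).$$

For $a<a_c$ it is too large. For example, $\mu=0$ and $\sigma=1$ give $\psi(\lambda)=\log(1+\lambda)$ and $a_c=1-1/(2\log2)\approx0.279$. The constant then rises from $1$ at $a=0$ to $1/\log2$ at $a_c$, and stays there. This change of regime is analogous to freezing in the random energy model (Derrida, 1981).

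The random effect model of Rodriguez & Dunson (2011, Section 3.3), without covariates, is (2) with $S=\mathbb Z$, independent $X(s)$ and $\sigma_0=\sigma=1$. Theorem 1 covers arbitrary population sizes, with $J_n(m)$ the number of populations having at least $m$ observations.

### 4.2. Multivariate stochastic volatility

The volatility model of Rodriguez & Dunson (2011, Section 5.1) has a normal kernel, a normal-inverse Wishart centering measure and latent random walks. It places priors on their starting level and innovation variance. Corollary 2 applies to this full specification. A series of length $n$ needs

$$\log_2\log n+2\log_2\log\log n+O(1)$$

components, whereas the bound $4\sum_iq_i^{L-1}$ asks for at least about $\log_2n$.

## 5. Discussion

The dependence among the weights determines the order of the truncation level as well as its constant. Stationary processes of the form (2) need order $\log n$ components in the worst case, while random walks need order $\log\log n$.

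The two theorems have different limits. Theorem 1 is a first-order statement with fixed hyperparameters. Its lower bound concerns the partition, or equivalently the worst kernel, and a fixed smooth kernel may need fewer components. Theorem 2 has neither restriction, but we have not evaluated its constants, so it does not prescribe a numerical $L$ for a given data set. Both results concern data drawn from the model. Fields whose variance grows only logarithmically, such as the intrinsic Markov random field in two dimensions, are covered by neither.

## A. Proofs for Section 2 and a comparison lemma

*Proof of Lemma 1.* (a) Given the partition, both models assign independent draws from $G_0$ to its blocks. The conditional law of $(\phi,y)$ is thus the same in both, so the joint laws of $(\phi,y)$ are within $\Delta_L$ of each other. For the normal kernel, the law of $y$ converges weakly to that of $\phi$ as $\tau\to0$. The ties in $\phi$ determine the partition, and total variation is lower semicontinuous under weak convergence. This proves the second claim.

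(b) The two partitions agree when $M\le L$, and the truncated one has at most $L$ blocks.

(c) Given the latent processes, the probability that some member of $I$ survives $L$ rounds is at most

$$\min\Big\{1,\ |I|\prod_{l\le L}\Phi\big(-\min_{i\in I}\alpha_l(s_i)\big)\Big\}.$$

Use $\min(1,u)\le u^\lambda$, take expectations and sum over blocks. ∎

*Proof of Corollary 1.* The integral is the distance between $P^\infty(\mathrm dy)\pi^L(\mathrm d\phi|y)$ and $P^\infty(\mathrm dy)\pi^\infty(\mathrm d\phi|y)$. By the proof of (a), each is within $\Delta_L$ of $P^L(\mathrm dy)\pi^L(\mathrm d\phi|y)$. ∎

We use the following inequality of Slepian (1962). If two Gaussian vectors $Z$ and $Z'$ have the same means and variances, and $\mathsf{Cov}(Z_i,Z_j)\le\mathsf{Cov}(Z_i',Z_j')$ for all $i,j$, then $\Pr(\min_iZ_i>0)\le\Pr(\min_iZ_i'>0)$.

**LEMMA 2.** *Increasing the covariances of $(z_{1l},\ldots,z_{nl})$ for every $l$, with means and variances fixed, cannot decrease $\Pr(M\le L)$.*

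*Proof.* Change the law of one round $l\le L$ at a time. Given the other $L-1$ rounds, $\{M\le L\}$ is the event that $z_{il}>0$ for every $i$ having no positive value in those rounds. Apply Slepian's inequality to these indices. ∎

## B. Proof of Theorem 1

**Preliminaries.** Put $\psi(\lambda,g)=-\log\mathsf E(e^{-\lambda Y}|g)$. We have $0<Y\le C\{1+\alpha(0)^2\}$, and $Y$ is nondegenerate given $g$. So $\psi(\cdot,g)$ vanishes at zero and is strictly increasing and strictly concave, with derivative at most $\mathsf E(Y|g)$. Therefore $\psi$ has the same shape, may be differentiated under the expectation, and has $\psi'(0)=\nu$. It follows that

$$(a+b)/\nu\le F(a,b)\le(a+b)/\psi(1),\qquad F(0,b)=b/\nu.\tag{7}$$

The function $F$ is positively homogeneous. It is also continuous. Indeed, it is upper semicontinuous as an infimum, and (7) gives lower semicontinuity at $a=0$. Near a point with $a>0$, the infimum may be restricted to a compact set of $\lambda$.

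Since $\sum_{m=1}^nJ_n(m)=n$, some $m$ has $mJ_n(m)\ge n/(1+\log n)$. Also $mJ_n(m)\le n$ for every $m$. By (7),

$$\{1-o(1)\}\log n/\nu\le L_n^*\le\log n/\psi(1).\tag{8}$$

**Part (a).** Say that a unit cube is of class $j$ if its number of observations lies in $[2^j,2^{j+1})$. There are $O(\log n)$ nonempty classes, and class $j$ has at most $J_n(2^j)$ cubes.

By Dini's theorem, there is a finite set $\Lambda\subset(0,1]$ such that

$$\min_{\lambda\in\Lambda}\frac{a+\lambda b}{\psi(\lambda)}\le F(a,b)+\frac{\varepsilon}{8\nu}\qquad\text{on }[0,1]^2.$$

By homogeneity and (8), for large $n$ each nonempty class has a $\lambda_j\in\Lambda$ with

$$\log J_n(2^j)+\lambda_j\log2^j\le(1+\varepsilon/4)L_n^*\,\psi(\lambda_j).\tag{9}$$

If $S=\mathbb R^d$, split each unit cube into $p^d$ equal subcubes. Define $\psi_p(\lambda,g)$ in the same way as $\psi(\lambda,g)$, with $X(0)$ replaced by the minimum of $X$ over $[0,1/p]^d$. By continuity of the paths and monotone convergence, $\mathsf E\psi_p(\lambda,g)\uparrow\psi(\lambda)$ as $p\to\infty$. Fix $p$ so that

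$$(1+\varepsilon)\,\mathsf E\psi_p(\lambda,g)>(1+\varepsilon/2)\psi(\lambda),\qquad\lambda\in\Lambda.$$

If $S=\mathbb Z^d$, each cube contains one site, and we take $p=1$ and $\psi_p(\lambda,g)=\psi(\lambda,g)$.

Let $g_l$ be the common effect in $\alpha_l$. By the law of large numbers, with probability tending to one,

$$\sum_{l\le L}\psi_p(\lambda,g_l)\ge(1+\varepsilon/2)L_n^*\,\psi(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

Apply Lemma 1(c) conditionally on the $g_l$, with the subcubes as blocks. Its proof uses only independence across rounds, so it remains valid. On the event above, stationarity and (9) give

$$\Pr(M>L\,|\,g_1,\ldots,g_L)\le\sum_j2p^d\exp\{-\varepsilon L_n^*\psi(\lambda_j)/4\}.$$

This tends to zero by (8), because $\min_\Lambda\psi>0$.

**Part (b), step 1: few labels are skipped.** We show that

$$\mathsf E(M-K)=o(\log n).\tag{10}$$

The difference $M-K$ counts the rounds $l\le M$ whose label is unused. If at least $r$ observations enter a round, Hölder's inequality bounds the conditional probability that its label is unused by $\mathsf Ee^{-rY}$.

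Each $\xi_i$ is geometric with failure probability $q=\mathsf Ee^{-Y}$. Once fewer than $r$ observations remain, the expected number of further rounds is therefore at most $r/(1-q)$. Thus

$$\mathsf E(M-K)\le\mathsf Ee^{-rY}\,\mathsf EM+r/(1-q).$$

Since $\Pr(M>l)\le nq^l$, we have $\mathsf EM=O(\log n)$. Letting $n\to\infty$ and then $r\to\infty$ proves (10).

**Step 2: reduction to independent cubes.** Let $m_n$ attain the maximum defining $L_n^*$. It suffices to argue along subsequences on which

$$\log J_n(m_n)/\log n\to a,\qquad\log m_n/\log n\to b.$$

Then $L_n^*/\log n\to F(a,b)>0$. Fix $\ell$ with $(1-\varepsilon)F(a,b)<\ell<F(a,b)$, and let $L'=\lfloor\ell\log n\rfloor$. By (10) and Markov's inequality, it is enough to prove that $\Pr(M\le L')\to0$.

Suppose first that $a=0$, so that $\ell\nu<b$. Keep only $m_n$ observations in one cube; discarding observations cannot increase $M$. By Lemma 2, we may replace $X$ by a process that is constant on this cube. Then

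$$\Pr(M\le L')\le\mathsf E(1-e^{-R})^{m_n},\qquad R=Y_1+\cdots+Y_{L'},$$

where the $Y_l$ are independent copies of $Y$. The right side tends to zero, since $R/\log n\to\ell\nu<b$ in probability.

Now suppose that $a>0$. Then

$$\min_{0\le\lambda\le1}\{a+\lambda b-\ell\psi(\lambda)\}>0.\tag{11}$$

Given $\delta>0$, choose an integer $D$ such that the correlation of $X$ is at most $\delta$ at distances $D$ or more. By keeping one residue class modulo $D+1$, we retain $J\ge J_n(m_n)/(D+1)^d$ cubes at mutual distance at least $D$. Keep $m_n$ observations in each.

By Lemma 2, we may raise the correlation of $X$ to one within these cubes and to $\delta$ between them. The resulting model has a common effect of variance $\sigma_0^2+\delta\sigma^2$ and independent cube effects of variance $(1-\delta)\sigma^2$. Its function $\psi$ converges pointwise to the original one as $\delta\to0$, by dominated convergence. The convergence is uniform on $[0,1]$, because all these functions are $\nu$-Lipschitz. Fix $\delta$ so that (11) still holds. From here on, $\psi$, $g_l$ and $Y_l$ refer to this model.

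**Step 3: change of measure.** Given $\mathbf g=(g_1,\ldots,g_{L'})$, the cubes are independent. Let $R=\sum_{l\le L'}Y_l$ for one cube. That cube contains a survivor of $L'$ rounds with conditional probability

$$\mathsf E\{1-(1-e^{-R})^{m_n}|\mathbf g\}\ge\tfrac12\,\omega,\qquad\omega=\mathsf E\{\min(1,m_ne^{-R})|\mathbf g\}.$$

Let $\lambda$ attain the minimum in (11), and put $v=b-\ell\psi'(\lambda)$. Either $v=0$, or $\lambda=0$ and $v\ge0$, or $\lambda=1$ and $v\le0$. In each case $\min(0,v)=\lambda v$.

Let $Q$ have density $\exp\{-\lambda R+\sum_l\psi(\lambda,g_l)\}$ with respect to the original law. Under $Q$ the law of $\mathbf g$ is unchanged, the pairs $(g_l,Y_l)$ are independent and identically distributed, and $\mathsf E_QY_l=\psi'(\lambda)$. Moreover,

$$\omega=\mathsf E_Q\Big[\min(1,m_ne^{-R})\exp\Big\{\lambda R-\sum_l\psi(\lambda,g_l)\Big\}\,\Big|\,\mathbf g\Big].$$

For $\varepsilon'>0$, consider the event that $R/L'$ and $\sum_l\psi(\lambda,g_l)/L'$ are within $\varepsilon'$ of $\psi'(\lambda)$ and $\psi(\lambda)$, respectively. Its $Q$-probability tends to one. Its conditional $Q$-probability given $\mathbf g$ is therefore at least $1/2$, with probability tending to one. In that case

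$$\frac{\log\omega}{\log n}\ge\min(0,v)+\ell\{\lambda\psi'(\lambda)-\psi(\lambda)\}-3\ell\varepsilon'-o(1)=\lambda b-\ell\psi(\lambda)-3\ell\varepsilon'-o(1).$$

Since $J=n^{a+o(1)}$, taking $\varepsilon'$ small and using (11) gives $J\omega\to\infty$ in probability. Hence $\Pr(M\le L')\le\mathsf Ee^{-J\omega/2}\to0$. ∎

## C. Proof of Theorem 2 and Corollary 2

Index the observations by their sites. Put $X_l(t)=\{\alpha_l(t)-\mu_t\}/\sigma_t$ and $h=\lceil L^{1/H}\rceil$. Constants may change from line to line.

**Part (a).** By enlarging $C$, we may assume that $L^2\ge2C_0$. Consider a shell $\{t:2^j\le|t|<2^{j+1}\}$ with $2^j\ge L^{2/\beta}$. Divide it into at most $(2h)^d$ blocks of diameter at most $2^j/h$.

Fix a block $I$, a site $t\in I$ and one round, whose index we omit. For $s\in I$, write

$$X(s)=\rho_{st}X(t)+U(s).$$

The process $U$ is independent of $X(t)$, and $U(t)=0$. By (4), $\rho_{st}\ge1-C_0/L^2\ge1/2$. Therefore $\min_{s\in I}z_s\le0$ implies $X(t)\le2D$, where

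$$D=\max_{s\in I}|U(s)|+\max_{s\in I}|\mu_s+e_s|/\sigma_s.$$

Since $D$ is nonnegative and independent of $X(t)$,

$$\Pr\big(\min_{s\in I}z_s\le0\big)\le\tfrac12+\mathsf ED.\tag{12}$$

By (4),

$$\mathsf E\{U(s)-U(s')\}^2\le2(1-\rho_{ss'})\le2C_0(|s-s'|/2^j)^{2H}.$$

In the $L^2$ metric of $U$, the block thus has diameter at most $Ch^{-H}$, and its covering numbers satisfy $\mathcal N(u)\le(1+Ch^{-1}u^{-1/H})^d$. The entropy bound of Dudley (1967), $\mathsf E\max|U|\le C\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(u)}\,\mathrm du$, gives $\mathsf E\max|U|\le Ch^{-H}\le C/L$.

The block has at most $2^{(j+1)d}$ sites. By (3), the second term of $D$ has expectation at most

$$C\sqrt{j+1}\,2^{-\beta j}\le C2^{-\beta j/2}\le C/L.$$

By (12) and independence across rounds, $I$ contains a survivor of $L$ rounds with probability at most $(1/2+C/L)^L\le C2^{-L}$. There are at most $C\log n$ shells, so all these blocks together contribute at most $Cx$.

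The remaining sites have $|t|<2L^{2/\beta}$. Each survives $L$ rounds with probability at most $\Phi(C_0)^L$, so together they contribute at most $Ce^{-cL}$. Lemma 1 completes the proof of (a).

**Part (b).** We may assume that $x\ge1$ and that $n$ is large. Then $L\le C\log\log n$. We construct an event that separates $P^L$ from $P^\infty$.

For each integer $j$ with $\sqrt N\le2^j\le N/2$, let

$$\Gamma_j=\big\{2^j(1,\ldots,1)+\lfloor2^{j-1}/h\rfloor\,p:\ p\in\{0,\ldots,h-1\}^d\big\},$$

and let $\Gamma=\bigcup_j\Gamma_j$. The coordinates of points in $\Gamma_j$ lie in $[2^j,\frac32 2^j)$, the spacing is at least $2^{j-2}/h$, and

$$ch^d\log n\le|\Gamma|\le Ch^d\log n.$$

For $t\in\Gamma$, define $\eta_t=\min\{l:X_l(t)>0\}$.

*Step 1: every $l\le L+1$ occurs among the $\eta_t$.* Let $Z_l$ count the $t\in\Gamma$ with $\eta_t=l$, so that $\mathsf EZ_l=2^{-l}|\Gamma|$. Put $\vartheta_{st}=\arccos\rho_{st}$ and $u_{st}=1-2\vartheta_{st}/\pi$. The variables $X_l(s)$ and $X_l(t)$ are both negative with probability $(1+u_{st})/4$, and both positive with the same probability. Hence

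$$\Pr(\eta_s=\eta_t=l)=4^{-l}(1+u_{st})^l,$$

and Chebyshev's inequality gives

$$\Pr(Z_l=0)\le|\Gamma|^{-2}\sum_{s,t\in\Gamma}\{(1+u_{st})^l-1\}.\tag{13}$$

We use the bounds $(1+u_{st})^l\le2^le^{-l\vartheta_{st}/\pi}$ and $\vartheta_{st}\ge\sqrt{2(1-\rho_{st})}$. Fix $t\in\Gamma_j$.

If $s\in\Gamma_j$ and the grid indices of $s$ and $t$ differ by $p$, then (4) gives $\vartheta_{st}\ge c(|p|/h)^H$. These terms sum to at most

$$2^l\sum_{p\in\mathbb Z^d}e^{-cl(|p|/h)^H}\le C2^l(1+hl^{-1/H})^d\le C2^lh^dl^{-d/H},$$

where the last step uses $l\le2L$.

If $s\in\Gamma_{j'}$ with $j'\ne j$, then $|s-t|\ge\max(|s|,|t|)/4$, so $\vartheta_{st}\ge c$. Terms with $\rho_{st}\le0$ are nonpositive. For the others, (5) gives $0<u_{st}\le\rho_{st}\le C2^{-\beta|j-j'|}$, so

$$(1+u_{st})^l-1\le l\,u_{st}(1+u_{st})^l\le Cl\,2^le^{-cl}\,2^{-\beta|j-j'|}.$$

These terms sum to at most $C2^lh^dle^{-cl}\le C2^lh^dl^{-d/H}$.

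Substituting both estimates in (13) and summing over $l$ gives

$$\Pr(Z_l=0\text{ for some }l\le L+1)\le\frac C{\log n}\sum_{l\le L+1}2^ll^{-d/H}\le\frac Cx.\tag{14}$$

*Step 2: labels are constant near $\Gamma$.* For $t\in\Gamma$, let $V_t$ be the window of $\lceil N^{1/4}\rceil$ consecutive sites that starts at $t$ and runs in the first coordinate direction. It lies in the design, and every $s\in V_t$ has $|s|\ge\sqrt N$ and $|s-t|\le N^{1/4}$.

By (3) and (4), the normal variable $z_{sl}/\sigma_s-X_l(t)$ has absolute mean and standard deviation at most $CN^{-\gamma}$, where $\gamma=\min(H/4,\beta/2)$. Also $\Pr(|X_l(t)|\le N^{-\gamma/2})\le N^{-\gamma/2}$.

Let $E$ be the event that $z_{sl}$ and $X_l(t)$ have the same sign for all $t\in\Gamma$, $s\in V_t$ and $l\le L+1$. A union bound gives

$$\Pr(E^c)\le(L+1)|\Gamma|\big\{N^{-\gamma/2}+CN^{1/4}e^{-cN^\gamma}\big\}\le C/\sqrt{\log n}.\tag{15}$$

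On $E$, all observations in $V_t$ have label $\min(\eta_t,L)$ in the truncated model. In the infinite model they all have label $\eta_t$ whenever $\eta_t\le L+1$. Together with (14), this proves the bound for $\Pr(K>L)$.

*Step 3: the separating event.* Let $\hat T_t$ be the fraction of observations in $V_t$ that fall in $B$, and put $\delta=N^{-1/16}$. Let $\mathcal A$ be the event that there are $L+1$ points of $\Gamma$ whose values $\hat T_t$ are pairwise more than $2\delta$ apart.

Condition on the latent variables and the atoms. If a window has constant label $l$, Hoeffding's inequality shows that $|\hat T_t-T_l|>\delta$ has probability at most $2\exp(-2N^{1/8})$. In either model, the probability that this happens in some window with constant label is at most $C/\sqrt{\log n}$.

In the truncated model, outside that event and on $E$, each $\hat T_t$ lies within $\delta$ of one of $T_1,\ldots,T_L$. By the pigeonhole principle $\mathcal A$ then fails. Thus

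$$P^L(\mathcal A)\le C/\sqrt{\log n}.$$

By (6), the values $T_1,\ldots,T_{L+1}$ are pairwise more than $4\delta$ apart, except with probability at most $CL^2/\log n\le C/\sqrt{\log n}$. In the infinite model, suppose that they are so separated, that $E$ occurs, that $Z_l\ge1$ for all $l\le L+1$, and that the Hoeffding bounds hold. Choosing one window for each label shows that $\mathcal A$ occurs. By (14) and (15),

$$P^\infty(\mathcal A)\ge1-C/x-C/\sqrt{\log n}.$$

Subtracting the two bounds proves (b). ∎

*Proof of Corollary 2.* Write $L=L_n^\circ+w$, so that $x=2^{-w}(L/\log\log n)^{d/H}$. For $w\ge0$ this is at most $C(1+w)^{d/H}2^{-w}$. If $L\ge\frac12\log_2\log n$, then $x\ge c2^{-w}$, and otherwise $x\ge\sqrt{\log n}$. Thus $x\to0$ when $w\to\infty$, and $x\to\infty$ when $w\to-\infty$. Theorem 2 and $K\le M$ give the first three claims.

Under a hyperprior, apply dominated convergence to the conditional probabilities of $\{M>L\}$, $\{K>L\}$ and $\mathcal A$. This is valid because $\mathcal A$ depends only on $n,L,d,H$ and $B$, and not on the hyperparameter. ∎

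## D. Verification of the examples

Conditions (3)–(5) do not depend on the choice of norm, apart from constants. In each example the mean is constant. We write $\asymp$ for equality up to constant factors.

*Random walk.* Here $\sigma_t^2=v_0+Ut$, with $v_0\ge0$ and $U>0$. For $s\le t$ we have $\rho_{st}=\sigma_s/\sigma_t$ and $1-\rho_{st}^2=U(t-s)/(v_0+Ut)$. The conditions hold with $H=\beta=1/2$.

*Integrated random walk.* Let $\alpha(t)=\mu+\sum_{r\le t}(t-r+1)\zeta_r$, with independent standard normal $\zeta_r$. Then $\sigma_t^2\asymp t^3$. For $s<t$, the covariance lies in $[0,s^2t]$, and

$$\mathsf{Var}\{\alpha(t)|\alpha(s)\}=(t-s)^2\frac{s(s-1)}{2(2s+1)}+\sum_{r=1}^{t-s}r^2\asymp(t-s)^2t.$$

Hence $1-\rho_{st}\asymp\{(t-s)/t\}^2$, and the conditions hold with $H=1$ and $\beta=1/2$.

*Fractional Brownian field.* In this paragraph $|\cdot|$ is the Euclidean norm and $|s|\le|t|$. The covariance $(|s|^{2H}+|t|^{2H}-|s-t|^{2H})/2$ gives (3) and, by the mean value theorem, (5), with $\beta=\min(H,1-H)$.

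Choose $\varepsilon\in(0,1/2)$ so that $\rho_{st}\le1/2$ when $|s|\le\varepsilon|t|$. For such pairs, all members of (4) are of order one. For the other pairs with $s\ne t$, use

$$2\sigma_s\sigma_t(1-\rho_{st})=|s-t|^{2H}-(|t|^H-|s|^H)^2$$

and

$$|t|^H-|s|^H\le|s-t|^H\{(1+u)^H-u^H\},\qquad u=|s|/|s-t|\ge\varepsilon/2.$$

The factor in braces is bounded away from one because $H<1$. This proves (4).

*Kernels.* By Hölder's inequality, (6) holds whenever $T_1$ has a density in $L^p$ for some $p>1$.

For the Poisson kernel with an exponential centering measure of rate $r$, take $B=\{0\}$. Then $T_1$ has density $ru^{r-1}$ on $(0,1)$, which is in $L^p$ for $p$ close to one.

For the normal kernel with a normal-inverse Wishart centering measure, let $B$ be the set where the first coordinate exceeds its prior location. Then $T_1=\Phi(V)$, where $V$ is a centered nondegenerate normal variable. If $f$ and $\varphi$ are the densities of $V$ and of the standard normal, the $p$th power of the density of $T_1$ has integral $\int f^p\varphi^{1-p}$. This is finite for $p$ close to one.
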